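# The Value of Short Lookahead in Synchronized Language Model Serving: Sharp Thresholds under Geometric Decode Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronized language model decoding, every worker waits for the one with the largest cache. Chen et al. (2026) proposed routing with short-window predictions of request completions and left open whether this lookahead has a provable benefit. We determine its value in their saturated model with geometric decode lengths. The number of workers $G$ grows, the batch size $B$ is polynomially related to $G$, and the mean decode length and finitely many prompt sizes are proportional to $B$.

With exact predictions $H$ iterations ahead, the optimal imbalance per worker, measured in mean decode lengths, is $(\log G/\theta_*-\lambda dH)_++o(\log G)$ for explicit constants. When $H$ exceeds the zero of the leading term by any fixed factor greater than one, the optimum is $\Theta(1)$. A sharp threshold of the same form holds under first come, first served admission. The upper bounds use one sort per iteration. For predictors that miss completions independently, we find the critical recall for bounded imbalance. Independent false warnings, at any fixed positive rate, force imbalance of order $\log G$.

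## 1 Introduction

A large language model is often served by many decode workers that advance together. Each iteration lasts as long as the most heavily loaded worker needs to read its key-value cache. A request's cache grows by one token per iteration and disappears when the request finishes. Requests are not moved after assignment, so the router can correct a worker's load only when a completion frees a slot there.

Chen et al. (2026) formulate this problem and report a production measurement in which barrier waiting takes about 40% of execution time. Their main design proposal is to predict which ongoing requests will finish in the next $H$ iterations. In experiments, oracle predictions roughly halve the imbalance on one trace (Bu et al. 2026). Their theorem, however, concerns $H=0$: it compares an exact integer program with count-based routing. They identify a proof of benefit from positive lookahead as open. They also note that selecting requests from the queue can postpone some of them.

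A designer therefore needs to know how small the imbalance can be, how far ahead and how accurately to predict, and whether arrival order must be sacrificed. We study these questions in a saturated system with geometric decode lengths. We take decode lengths and prompts to be comparable to the batch size, so that a worker sees a bounded expected number of completions per iteration. Section 2.3 states this scaling, which is assumed in all the results below.

- **The optimal imbalance for every window.** Over all joint admission and routing policies, the optimal imbalance per worker is $(\log G/\theta_*-\lambda dH)_++o(\log G)$ mean decode lengths. It has order $\log G$ below the window $H_*=\log G/(\lambda d\theta_*)$ and order one above it, with any fixed relative margin on either side. Lookahead thus improves on every prediction-free policy by an unbounded factor.

- **Routing alone achieves the same orders.** Under first come, first served (FCFS) admission, we again locate the threshold exactly. For two prompt sizes we also obtain the whole curve. In this class, minimizing imbalance is equivalent to maximizing throughput under affine iteration times.

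- **A sorting rule.** All upper bounds come from sending the shortest prompts to the workers with the highest projected peak load. The rule solves no integer program.

- **A criterion for predictors.** If completions are missed independently, bounded imbalance is achievable when recall exceeds $1/(1+d)$ and impossible when it is smaller. If each warning is independently false with a fixed positive probability, no window removes the $\log G$ growth.

### 1.1 Related Works

The model, the projected workloads, and the slot-coin construction come from Chen et al. (2026). Their asymptotic comparison fixes the request distributions and lets $B$ grow. Their finite bounds also apply in our scaling. In our units, they give a lower bound of order $\sqrt{B\log G}$ for count-based routing and an upper bound of order at least $B$ for the integer program, so they do not separate the two policies here. Bu et al. (2026) develop and evaluate practical routers.

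The closest results on future information concern admission control. Spencer et al. (2014) show that a logarithmic window reduces heavy-traffic delay from logarithmic to constant, and Xu (2015) shows that this order of window is needed. Bray (2026) proves the analogous result for a loss system with $N$ servers: a window of $o(\log N/N)$ fails, while a large multiple of $\log N/N$ suffices. Christou et al. (2026) study lookahead in single-server batching. Like Spencer et al. and Bray, we evaluate a decision by projecting the system under conservative future admissions. Here the logarithm comes from a maximum over interacting workers, and we identify the constant in the threshold.

Logarithmic maxima also occur in large assembly systems (Meijer et al. 2021). Our linear law resembles the trade-off between lead time and inventory found by Glasserman and Wang (1998). The proofs use potential functions as in balanced allocation (Peres et al. 2010), the exponential martingale bound of Kingman (1964), and a pathwise form of the perturbed Lyapunov method (Kushner 1984).

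Section 2 gives the model and Section 3 the routing rule. Section 4 states the theorems and explains their mechanism. Complete proofs are in the Supplementary Materials.

## 2 Service Process and Information Model

### 2.1 Workloads and imbalance

There are $G$ workers with $B$ slots each, and $n=GB$. Request $i$ has prompt size $S_i$ and decode length $O_i$. These form independent i.i.d. sequences, with $\mathbb P(O_i=j)=pq^{j-1}$ for $j\ge1$ and $q=1-p$. A fixed schedule releases $A(k)$ requests by iteration $k$. The system starts empty.

A request admitted at iteration $t_i$ stays on one worker for iterations $t_i,\dots,t_i+O_i-1$. At iteration $k$, its *age* is $k-t_i$ and its workload is $S_i+k-t_i$. At the start of each iteration, the router fills as many vacant slots as it can. The *survivors* are the requests already in service at that decision, and $c_g(k)$ is the number of vacancies on worker $g$.

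Let $L_g(k)$ be the total workload on worker $g$ after admission. The imbalance and its expected average are
$$
I(k)=G\max_gL_g(k)-\sum_gL_g(k),\qquad \overline I_K=\frac1K\sum_{k=1}^K\mathbb E I(k).
$$

### 2.2 Lookahead and policy classes

The router observes the history and the prompts of released requests, and it may randomize. With *lookahead $H$*, it also learns at iteration $k$ which survivors will be gone by iteration $k+H$, and when. We say that these completions are *announced*. The decode lengths of waiting requests remain hidden.

A *selection* policy chooses both the requests to admit and their workers. An *FCFS* policy admits requests in release order and chooses only their workers. For either class, define
$$
\operatorname{OPT}(H)=\inf_{\text{policies}}\ \limsup_{K\to\infty}\ \frac pG\,\overline I_K .
$$
This is the optimal imbalance per worker in units of the mean decode length. The subscripts $\mathrm{sel}$ and $\mathrm{fcfs}$ identify the class.

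### 2.3 Scaling and constants

We let $G\to\infty$, after the time limit, under three assumptions.

- **(A1)** $Bp=\lambda$ for a fixed $\lambda>0$, and $G^{c_0}\le B\le G^{1/c_0}$ for a fixed $c_0>0$.
- **(A2)** $pS_i$ has a fixed distribution supported on finitely many positive values, at least two. Integrality of prompts plays no role.
- **(A3)** $\liminf_k A(k)/k>np/\rho_0$, where $\rho_0$ is the smallest probability of a supported prompt size.

For two prompt sizes, (A3) is the supply condition of Chen et al. (2026). For more sizes it is stronger.

Let $s_-$ and $s_+$ be the extreme prompt sizes. Put $x_i=p(S_i-s_-)$ and $\Delta=p(s_+-s_-)$. For the FCFS class, let $x$ have the law of $x_i$. For the selection class, let $x\equiv\Delta$. In either case, define $d$, the positive root $\theta_*$, and $H_*$ by
$$
d=\mathbb Ex,\qquad \theta_*^2=\mathbb E\bigl[1-e^{-\theta_*x}\bigr],\qquad H_*=\frac{\log G}{\lambda d\theta_*}. \tag{1}
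$$
The middle equation is equivalent to $\mu(\theta_*)=\theta_*$, where
$$
\mu(\theta)=\mathbb E\bigl[1-e^{-\theta(x+E)}\bigr]=1-\frac{\mathbb Ee^{-\theta x}}{1+\theta}
$$
and $E$ is an independent unit exponential. The function $\mu$ is strictly concave and less than one, with $\mu(0)=0$ and $\mu'(0)=1+d$. Hence the positive root is unique and lies in $(0,1)$. Moreover, $\mu'(\theta_*)<1$, and $\mu(\theta)-\theta$ is positive on $(0,\theta_*)$ and negative beyond $\theta_*$.

## 3 Routing by Projected Peak Load

Write $w_i(k)=x_i+p(k-t_i)$ for the normalized workload. For $0\le j\le H$, let
$$
V_{g,j}(k)=\sum_i\bigl(w_i(k)+pj\bigr),
$$
where the sum is over the survivors on worker $g$ that have not been announced to leave by iteration $k+j$. Given a *refill allowance* $v>0$, define the index
$$
J_g(k)=\Delta c_g(k)+\max_{0\le j\le H}\bigl[V_{g,j}(k)+vj\bigr]. \tag{2}
$$
Call a request *short* if its prompt is $s_-$, and *long* otherwise.

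> **Peak rule.** At each iteration:
> 1. Take the earliest waiting requests, as many as fit.
> 2. Sort the vacancies by the index of their worker, breaking ties in a fixed order.
> 3. Give the short requests to the vacancies of highest index.
> 4. Place the long requests in the remaining vacancies in release order, without regard to size.

The rule takes $O(n+GH+G\log G)$ operations per iteration. With exact predictions we choose $v$ slightly below $\lambda d$, the mean normalized prompt mass that a worker receives per iteration. The projection therefore reserves room for later admissions.

For the selection class, we apply the same rule to a synthetic request stream. Each successive prompt is independently $s_-$ with a small probability $\delta$ and $s_+$ otherwise, and a request of that size is taken from the queue. If none is available, any waiting request is used.

## 4 Theory for Positive Lookahead

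**Theorem 1 (Optimal imbalance and critical window).** *Assume (A1)–(A3), and let $H=H(G)$ be any sequence of windows.*

*(a) With selection,*
$$
\operatorname{OPT}_{\rm sel}(H)=\Bigl(\frac{\log G}{\theta_{*,\rm sel}}-\lambda d_{\rm sel}H\Bigr)_++o(\log G).
$$

*(b) Under FCFS admission, up to additive errors $o(\log G)$,*
$$
\Bigl(\frac{\log G}{\theta_{*,\rm sel}}-\lambda d_{\rm fcfs}H\Bigr)_+\le\operatorname{OPT}_{\rm fcfs}(H)\le\Bigl(\frac{\log G}{\theta_{*,\rm fcfs}}-\lambda d_{\rm fcfs}H\Bigr)_+ .
$$
*If there are two prompt sizes, the upper bound is an equality up to $o(\log G)$.*

*(c) In each class, with its own $H_*$ and for every fixed $\varepsilon\in(0,1)$,*
$$
\operatorname{OPT}(H)=
\begin{cases}
\Theta(\log G), & H\le(1-\varepsilon)H_*,\\
\Theta(1), & (1+\varepsilon)H_*\le H\le\infty.
\end{cases}
$$

The FCFS result has a direct meaning in elapsed time. Suppose that iteration $k$ lasts $t_{\rm fixed}+t_{\rm token}\max_gL_g(k)$. A full system produces $n$ tokens per iteration, and under FCFS the long-run mean worker load is $B(\mathbb ES_i+q/p)$ for every routing rule. Minimizing imbalance therefore maximizes throughput. The table gives barrier waiting as a fraction of the time spent reading caches.

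| Routing under FCFS admission | Relative barrier waiting |
|---|---|
| Count-based rules (Chen et al. 2026, Theorem 1) | $\Omega\bigl(\sqrt{\log G/B}\bigr)$ |
| Optimal, with $H\le(1-\varepsilon)H_*$ | $\Theta(\log G/B)$ |
| Optimal, with $H\ge(1+\varepsilon)H_*$ | $\Theta(1/B)$ |

We next consider two kinds of prediction error.

In the model with *recall $a\in[0,1]$*, each request carries a hidden flag with probability $a$, independently of everything else. Only the completions of flagged survivors are announced. The case $a=1$ is exact lookahead.

In the model with *false warnings*, fix $\alpha\in(0,1)$. Each step in an infinite sequence of potential decode steps of a request independently carries a warning with probability $p/(1-\alpha)$. Each warning is independently false with probability $\alpha$, and the request finishes at its first true warning. Decode lengths are still geometric with parameter $p$. The router sees all warning times of the survivors, but not which future warnings are true.

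**Theorem 2 (Predictor quality).** *Assume (A1)–(A3). The following hold in each policy class, for fixed $a$, $\alpha$, and $\varepsilon>0$.*

*(a) If $a>1/(1+d)$, the optimal imbalance with recall $a$ is $\Theta(1)$ whenever*
$$
H\ge\frac{(1+\varepsilon)\log G}{\lambda\theta_*\,[a(1+d)-1]}.
$$

*(b) If $a<1/(1+d)$, it is $\Theta(\log G)$ for every window, including $H=\infty$.*

*(c) With false warnings, it is $\Theta(\log G)$.*

Under FCFS, the critical recall equals $\mathbb EO_i/(\mathbb EO_i+\mathbb ES_i-s_-)$. When $\mathbb ES_i-s_-$ is large relative to the mean output length, a predictor can therefore miss most completions and still permit bounded imbalance.

### 4.1 Proof mechanism and technical steps

#### 4.1.1 Some worker has unusually few completions

A worker that receives only short prompts grows by $\lambda$ per iteration and loses about $\lambda(1+d)$ through completions. It drains at rate $\lambda d$. Even so, it climbs by $y$ with probability about $e^{-\theta_*y}$. Among $G$ workers, one therefore climbs by about $\log G/\theta_*$. The router learns of this climb at most $H$ iterations in advance and can drain only about $\lambda dH$ in that time. We prove the lower bound by changing the measure of the completions just beyond the window.

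#### 4.1.2 The refill allowance uses the whole window

Consider the last iteration at which a worker received a long request. Its index was then at most the sorting cutoff. By (2), its load $H$ iterations later is about $vH$ or more below that cutoff. The subsequent climb is at most about $\log G/\theta_*$. Taking $v$ close to $\lambda d$ matches the lower bound.

#### 4.1.3 The cutoff stays near the mean despite anticipation

To obtain bounded imbalance, the cutoff must remain within a constant of the mean load. An ordinary drift argument does not apply, because current loads depend on future completions. We first show that sums of completion noise still have square-root size. A pathwise summation by parts then controls their correlation with the loads. Sorting supplies a restoring drift between pairs of workers, which bounds every moment of a typical worker's deviation. The same estimate determines each worker's mix of prompts and ages, and hence the exponent $\theta_*$.

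## 5 Conclusion

In the scaling studied here, barrier waiting per worker must grow logarithmically with the number of workers unless the router has information about future completions. An explicit logarithmic window removes this growth, and the router can keep arrival order while doing so. Missed completions are tolerable down to a sharp recall threshold, whereas a fixed rate of independent false warnings restores the logarithm.

The results are asymptotic. They require saturation and geometric decode lengths independent of prompts. Our selection policy may leave some prompt sizes unserved, although the FCFS policy serves every request. Under FCFS with three or more prompt sizes, we determine the threshold but only bound the leading constant below it. We make no claim about the lookahead integer program of Chen et al. (2026) or the BalanceRoute heuristics, beyond the lower bounds that apply to all policies in the model.

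## References

Bray RL (2026) The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.

Bu T, Lyu Y, Chen Z, Song C, Liang H, Gurung T, Fan Y, Ye Y, Zhou Z (2026) Tackling the data-parallel load balancing bottleneck in LLM serving: Practical online routing at scale. arXiv:2605.06113.

Burkholder DL (1973) Distribution function inequalities for martingales. *Ann. Probab.* 1:19–42.

Chen Z, Bu T, Song C, Lu X, Ye Y, Zhou Z (2026) Load balancing with evolving workloads in large-scale language model serving. arXiv:2601.17855.

Christou D, Chen J, Sharma N, Akella A, Chawla S, Shakkottai S (2026) Online batching with lookahead: Adversarial limits and stochastic gains. arXiv:2610.16013.

Glasserman P, Wang Y (1998) Leadtime-inventory trade-offs in assemble-to-order systems. *Oper. Res.* 46:858–871.

Kingman JFC (1964) A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.* 60:359–361.

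Kushner HJ (1984) *Approximation and Weak Convergence Methods for Random Processes* (MIT Press).

Meijer MS, Schol D, van Jaarsveld W, Vlasiou M, Zwart B (2021) Optimization of inventory and capacity in large-scale assembly systems using extreme-value theory. arXiv:2105.09189.

Peres Y, Talwar K, Wieder U (2010) The $(1+\beta)$-choice process and weighted balls-into-bins. *Proc. SODA*.

Spencer J, Sudan M, Xu K (2014) Queuing with future information. *Ann. Appl. Probab.* 24:2091–2142.

Xu K (2015) Necessity of future information in admission control. *Oper. Res.* 63:1213–1226.

---

# Supplementary Materials

## EC.1 Preliminary estimates

### EC.1.1 Slot coins and conventions

Decode lengths and flags are hidden until admission. We may therefore generate them by independent Bernoulli$(p)$ coins $\xi_{g,b}(t)$, where a success vacates slot $(g,b)$ between iterations $t-1$ and $t$. Each success is independently flagged with probability $a$, and $\xi'_{g,b}(t)$ indicates a flagged success.

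Cumulative admissions are at most $n$ plus the number of successes. By (A3) and the strong law, almost surely the queue eventually holds at least $n$ requests of every size at every decision. Each normalized workload is at most $\Delta$ plus $p$ times the time since its slot's last success, or since time zero. Its moments are thus bounded uniformly in time.

Let $w_{g,b}(t)$ be the normalized workload in a slot, and put
$$
\ell_g=\sum_bw_{g,b},\quad \bar\ell=\frac1G\sum_g\ell_g,\quad D_g=\ell_g-\bar\ell,\quad M=\max_g\ell_g,\quad \iota=M-\bar\ell .
$$
In a full system, $\iota=pI/G$.

We draw the reference iteration $k$ uniformly from $\{1,\dots,K\}$. Worker indices $g,g'$ that appear free in an expectation are independent and uniform. The symbols $\mathbb P$, $\mathbb E$, and $\|\cdot\|_m$ include these draws. We let $K\to\infty$ first, along a subsequence attaining the limit superior of the cost, and omit terms that vanish in this limit. Consequently:

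- the system may be treated as full;
- the slot ages at a given iteration are i.i.d., with $\mathbb P(\text{age}=j)=pq^j$;
- expectations are unchanged when $k$ is shifted.

Constants $c,C$ may depend on fixed parameters, including a moment order, but not on $G$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(G^{-m})$ for every $m$. Polynomially many such events hold together w.o.p. Their failure contributes $o(1)$ to the expectation of any variable whose second moment is polynomial in $G$. For example, w.o.p. no worker has more than $\log^2G$ completions in a given window of $O(\log G)$ iterations.

Let $X_g(t)\le\Delta c_g(t)$ be the sum of $x_i$ over the requests admitted to worker $g$ at $t$. Then
$$
\ell_g(t)-\ell_g(t-1)=\lambda-Q_g(t)+X_g(t),\qquad Q_g(t)=\sum_b\xi_{g,b}(t)\bigl(w_{g,b}(t-1)+p\bigr). \tag{EC.1}
$$
Both $Q_g$ and $c_g$ are dominated by sums of $B$ independent terms. Each term is nonzero with probability $\lambda/B$ and then has a uniformly exponential tail. Hence $Q_g$, $c_g$, and the one-step changes of $\ell_g$, $\bar\ell$, and $D_g$ have bounded moments of every order. Also $\|\ell_g\|_m\le CB$.

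Under FCFS, admission times are determined by releases and decode lengths, whatever the routing. The collection of active requests is therefore the same as under prompt-blind routing, in which the slots evolve independently. For every FCFS policy, every $m$, and every $\theta>0$, it follows that
$$
\|p(\bar\ell+\lambda)-\lambda(1+d)\|_m\le\frac C{\sqrt G},\qquad
\|\bar\ell(k+j)-\bar\ell(k)\|_m\le\frac{Cj}{\sqrt G}, \tag{EC.2}
$$
$$
\frac1n\sum_{g,b}\bigl(1-e^{-\theta w_{g,b}(k)}\bigr)\to\mu(\theta)\quad\text{in probability}. \tag{EC.3}
$$
In both policy classes, $\mathbb E\bar\ell\le B(1+d)$.

### EC.1.2 Noise that the policy can anticipate

Let $R=\lfloor\min\{B,G\}^{1/4}\rfloor$. Call a sequence $z(t)$ *diffusive* if, for every $m$,
$$
\|z(k+1)+\dots+z(k+j)\|_m\le C_m\sqrt j\qquad(1\le j\le R).
$$
For martingale differences and $m\ge2$, Burkholder's (1973) inequality gives $\|\sum z_i\|_m^2\le C_m\sum\|z_i\|_m^2$. Martingale differences with bounded moments are therefore diffusive.

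If variables $Z_j$ satisfy $\|Z_j\|_m\le C_m\sqrt{j+1}$ for all $m$, then for every $\varepsilon>0$,
$$
\Bigl\|\max_{0\le j\le R}(Z_j-\varepsilon j)_+\Bigr\|_m\le C_{m,\varepsilon}. \tag{EC.4}
$$
Indeed, for $j\ge1$ we have $(Z_j-\varepsilon j)_+^m\le|Z_j|^{2m+4}/(\varepsilon j)^{m+4}$, whose expectation is $O(j^{-2})$.

Call a slot *old* if its age is at least $H$, and *young* otherwise.

**Lemma EC.1 (Completion noise).** *Let $H=O(\log G)$ and $0\le h(w)\le1+w$. Write $h_b=h(w_{g,b}(t-1))$. Under any policy with lookahead $H$ and recall $a$, the sequences*
$$
\sum_b(\xi_{g,b}(t)-p)h_b\qquad\text{and}\qquad\sum_{b\text{ old at }t-1}\xi'_{g,b}(t)h_b-ap\sum_bh_b
$$
*are diffusive.*

*Proof.* Let $\mathcal G_t$ be generated by all prompts, the routing randomness, and the coins and flags through $t$. A decision at iteration $u$ is $\mathcal G_{u+H}$-measurable. A slot that is old at $t-1$ was filled by $t-1-H$, so its workload is $\mathcal G_{t-1}$-measurable. The old slots thus contribute martingale differences with bounded moments to both sequences.

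The number $N$ of young slots is at most the number of completions in $H$ iterations, so $\|N\|_m=O(\log G)$. On a young slot, $h_b\le2+\Delta$. The absolute contribution of these slots to the first sequence is at most
$$
(2+\Delta)\Bigl[\sum_{b\text{ young}}(\xi_{g,b}(t)-p)+2pN\Bigr].
$$
The sum is a martingale difference, because ages are determined by past coins. The terms $pN$ add up to $O(1)$ in every norm over $R$ iterations. In the second sequence, the absolute contribution of young slots is at most $(2+\Delta)pN$. ∎

The next lemma assumes no independence between the state and the noise.

**Lemma EC.2 (Decorrelation).** *Let $z$ be diffusive. Let $W(t)\in\mathbb R^2$ have every norm $O(B)$ and one-step changes with bounded moments of every order. Fix $m\ge2$, and suppose that $\chi(0)=0$ and*
$$
|\chi(y)-\chi(y')|\le C|y-y'|(|y|+|y'|)^{m-1}.
$$
*Then for every $\varepsilon>0$ and all large $G$,*
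$$
\bigl|\mathbb E[\chi(W(k-1))z(k)]\bigr|\le\varepsilon\|W\|_m^m+C_\varepsilon .
$$

*Proof.* Write $z_i=z(k+i)$ and $\chi_i=\chi(W(k+i))$. Put $Y_0=0$. Let $Y_i$ be the point closest to zero within distance $\varepsilon$ of $Y_{i-1}+z_i$. Then $z_i=Y_i-Y_{i-1}+e_i$ with $|e_i|\le\varepsilon$. Induction on the positive and negative parts gives
$$
|Y_i|\le\max_{0\le j\le i}\bigl(|z_{i-j+1}+\dots+z_i|-\varepsilon j\bigr).
$$
By (EC.4), $Y_i$ has bounded moments for $i\le R$. Summation by parts yields
$$
\sum_{i=1}^R\chi_{i-1}z_i=\sum_{i=1}^R\chi_{i-1}e_i+\chi_RY_R-\sum_{i=1}^R(\chi_i-\chi_{i-1})Y_i .
$$
Take expectations and divide by $R$. The left side becomes the quantity in the lemma. In absolute value, the first term on the right is at most $C\varepsilon\|W\|_m^m$. The second is at most $CR^{-1/2}\|W\|_m^m+o(1)$, since $|Y_R|\le\sqrt R$ w.o.p. The third is at most $C_\varepsilon\|W\|_m^{m-1}$ by Hölder's inequality. Apply Young's inequality and rescale $\varepsilon$. ∎

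### EC.1.3 Balanced loads determine the workload mix

Call an FCFS policy *two-class* if it uses the prompts of requests not yet in service only through their labels, short or long. The peak rule is two-class. When there are two prompt sizes, so is every FCFS policy.

Let $f=\mathbb P(x>0)\in(0,1)$. Let $\hat f(t)$ be the fraction of long requests admitted at $t$, with $\hat f=f$ for an empty batch. The batch size is Binomial$(n,p)$, with mean $\lambda G$, so $\|\hat f-f\|_m\le C/\sqrt G$. Define
$$
u_g(t)=\#\{\text{long requests admitted to }g\text{ at }t\}-\hat f(t)c_g(t),\qquad
\mu_g(\theta)=\frac1B\sum_b\bigl(1-e^{-\theta w_{g,b}}\bigr).
$$
Note that $\sum_gu_g=0$ and $|u_g|\le c_g$.

**Lemma EC.3 (Control and composition).** *For a two-class policy with $H=O(\log G)$, there is a diffusive sequence $z_g$ such that*
$$
D_g(t)-D_g(t-1)=(d/f)\,u_g(t)-pD_g(t-1)+z_g(t). \tag{EC.5}
$$
*Moreover, for every $m\ge1$ and $\theta>0$,*
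$$
\Bigl\|\sum_{i=1}^Ru_g(k+i)\Bigr\|_m\le C\bigl(\sqrt R+\|D_g\|_m\bigr),\qquad
\|\mu_g(\theta)-\mu(\theta)\|_m\le\frac{C(1+\|D_g\|_m)}{\sqrt R}. \tag{EC.6}
$$

*Proof.* Let $h$ be a bounded function on $[0,\Delta]$, and put $h_1=\mathbb E[h(x)\mid x>0]$. The sum of $h(x_i)$ over the admissions to $g$ at $t$ equals
$$
\lambda\mathbb Eh(x)+(h_1-h(0))u_g+\Bigl[(c_g-\lambda)\mathbb Eh(x)+(h_1-h(0))(\hat f-f)c_g+\sum_{i\text{ long}}(h(x_i)-h_1)\Bigr].
$$
The bracket is diffusive. Its first term is centered and i.i.d. over time, and its second has norms $O(G^{-1/2})$. Its third is a martingale difference for the filtration containing all coins, flags, labels, routing randomness, and the prompts already admitted.

Take $h(x)=x$ in this identity. By Lemma EC.1, $Q_g(t)-p(\ell_g(t-1)+\lambda)$ is diffusive. Substituting into (EC.1) and subtracting the average over workers gives (EC.5). Summing (EC.5) and using $pR\le C$ gives the first bound in (EC.6).

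For the second bound, put $\Psi(t)=\sum_be^{-\theta w_{g,b}(t)}$, $\varrho=qe^{-\theta p}$, and $\phi=\mathbb Ee^{-\theta x}$. The identity with $h(x)=e^{-\theta x}$ and Lemma EC.1 show that
$$
y(t):=\Psi(t)-\varrho\Psi(t-1)-\lambda\phi
$$
is a constant multiple of $u_g(t)$ plus a diffusive term. Thus $\|y\|_m\le C$, and a sum of $R$ consecutive terms has norm at most $C(\sqrt R+\|D_g\|_m)$. Iterating the recursion gives
$$
\Psi(k)=\frac{\lambda\phi}{1-\varrho}+\sum_{0\le i<B^2R}\varrho^iy(k-i)+O(1).
$$
Split the sum into blocks of length $R$. Within a block, the weights vary by a factor $1+O(pR)$. The initial weights of the blocks sum to $O(1/(pR))$. The sum therefore has norm at most
$$
C\,\frac{\sqrt R+\|D_g\|_m+pR^2}{pR}.
$$
Divide by $B$, and use $pR^2\le C$ and $1-\varrho=(1+\theta)p+O(p^2)$. ∎

## EC.2 Upper bounds for the peak rule

Until Section EC.2.3, we consider the FCFS peak rule with recall $a$, window $H=O(\log G)$, and a fixed allowance
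$$
0<v<\lambda[a(1+d)-1].
$$
Put $P_g(k)=J_g(k)-\ell_g(k-1)$.

### EC.2.1 Sorting bounds every moment

**Lemma EC.4.** *For every $m$, $\|D_g\|_m+\|P_g\|_m\le C_m$.*

*Proof.* **Step 1: a bound in terms of the index.** We show that, for $m\ge2$,
$$
\|D_g\|_m\le C(1+\|P_g\|_{2m}). \tag{EC.7}
$$
Let $\psi(y)=\operatorname{sgn}(y)|y|^m$. In this step $D_g$ is evaluated at $k-1$, and $P_g,u_g,c_g,z_g$ at $k$. The expected one-step change of $|D_g|^{m+1}$ is zero. Taylor's formula, (EC.5), and $D_g\psi(D_g)\ge0$ give
$$
0\le(d/f)\,\mathbb E[\psi(D_g)u_g]+\mathbb E[\psi(D_g)z_g]+C\bigl(1+\|D_g\|_m^{m-1}\bigr). \tag{EC.8}
$$
By Lemma EC.2, the second term is at most $\varepsilon\|D_g\|_m^m+C_\varepsilon$.

The numbers $y_g=\psi(D_g+P_g)$ have the same order as the indices. Hence there is a cutoff $y^*$ such that long requests go to vacancies with $y_g\le y^*$ and short requests to vacancies with $y_g\ge y^*$. Let $N=\sum_gc_g$ and $f_*=\min\{\hat f,1-\hat f\}$. Since $\sum_gu_g=0$, for $N>0$ we have
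$$
\sum_gy_gu_g=\sum_g(y_g-y^*)u_g\le-f_*\sum_gc_g|y_g-y^*|\le-\frac{f_*}{2N}\sum_{g,g'}c_gc_{g'}|y_g-y_{g'}| .
$$
The last step is the triangle inequality. W.o.p., $f_*/(2N)\ge c/G$.

Divide by $G$, take expectations, and replace each $y_g$ by $\psi(D_g)$. Hölder's inequality, with exponents $2m$, $2m$, and $m/(m-1)$, bounds the replacement error by
$$
\mathcal E=C\|P_g\|_{2m}\bigl(\|D_g\|_m+\|P_g\|_{2m}\bigr)^{m-1}.
$$
Therefore
$$
\mathbb E[\psi(D_g)u_g]\le-c\,\mathbb E\bigl[c_gc_{g'}|\psi(D_g)-\psi(D_{g'})|\bigr]+\mathcal E+o(1).
$$
The sequence $(c_gc_{g'}-\lambda^2)\mathbf 1\{g\ne g'\}$ is diffusive. Lemma EC.2, with $W=(D_g,D_{g'})$, lets us replace $c_gc_{g'}$ by $\lambda^2$ at a cost of $\varepsilon\|D_g\|_m^m+C_\varepsilon$. Since the deviations sum to zero, Jensen's inequality gives
$$
\mathbb E|\psi(D_g)-\psi(D_{g'})|\ge2^{1-m}\mathbb E|D_g-D_{g'}|^m\ge2^{1-m}\|D_g\|_m^m .
$$
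For small $\varepsilon$, (EC.8) now reads $c\|D_g\|_m^m\le C(1+\|D_g\|_m^{m-1}+\mathcal E)$. Young's inequality proves (EC.7).

**Step 2: a bound on the index.** Let $Q'_g(t)$ be the part of $Q_g(t)$ due to flagged completions in slots that are old at $t-1$. For $1\le j\le H$, every request counted by $Q'_g(k+j)$ is a survivor at $k$ whose completion has been announced. Hence
$$
V_{g,0}(k)=\ell_g(k-1)+\lambda-Q_g(k),\qquad V_{g,j}(k)-V_{g,j-1}(k)\le\lambda-Q'_g(k+j).
$$
It follows that
$$
-Q_g(k)\le P_g(k)\le\lambda+\Delta c_g(k)+\max_{0\le j\le H}\sum_{i=1}^j\bigl(\lambda+v-Q'_g(k+i)\bigr). \tag{EC.9}
$$
In particular, every norm of $P_g$ is $O(\log G)$. By (EC.7), the same holds for $D_g$.

Together with (EC.2), this shows that $p(\ell_g+\lambda)-\lambda(1+d)$ has norms $O(1/R)$. Lemma EC.1 then implies that $Q'_g-a\lambda(1+d)$ is diffusive. The constant $\lambda+v-a\lambda(1+d)$ is negative, so (EC.4) and (EC.9) give $\|P_g\|_m\le C_m$. A second application of (EC.7) completes the proof. ∎

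### EC.2.2 The largest load

**Proposition EC.1.** *For all fixed $\theta\in(0,\theta_*)$ and $v'\in(0,v)$,*
$$
\mathbb E\iota\le\Bigl(\frac{\log G}\theta-v'H\Bigr)_++O(1).
$$

*Proof.* **Step 1: the cutoff.** Let $J^*(t)$ be the largest index of a worker that receives a long request at $t$. If there is none, put $J^*(t)=\bar\ell(t-1)$. W.o.p., at least $cG$ vacancies receive short requests, and each has index at least $J^*(t)$. Thus
$$
\bigl(J^*(t)-\bar\ell(t-1)\bigr)_+^m\le\frac CG\sum_gc_g(t)\,|D_g(t-1)+P_g(t)|^m .
$$
Lemma EC.4 and (EC.2) give
$$
\bigl\|(J^*(k-i)-\bar\ell(k))_+\bigr\|_m\le C_m\qquad(0\le i\le R). \tag{EC.10}
$$

**Step 2: climbs without long admissions.** Choose $\beta>0$ with $\mu(\theta)>\theta+\beta$. Let $Q^\circ_g(t)$ be the part of $Q_g(t)$ due to slots that are old at $t-1$. The event
$$
\mathcal A_g(t)=\Bigl\{\frac1B\sum_{b\text{ old at }t-1}\bigl(1-e^{-\theta w_{g,b}(t-1)}\bigr)\ge\theta+\beta\Bigr\}
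$$
is $\mathcal G_{t-1}$-measurable. It holds w.o.p., by (EC.6), Lemma EC.4, and the bound $\log^2G$ on the number of young slots. On this event,
$$
\mathbb E\bigl[e^{\theta(\lambda-Q^\circ_g(t))}\mid\mathcal G_{t-1}\bigr]
\le\exp\Bigl(\theta\lambda-p\sum_{b\text{ old}}(1-e^{-\theta w_{g,b}(t-1)})\Bigr)\le e^{-\lambda\beta}.
$$
Put $\eta=\min\{\lambda\beta/(2\theta),\,v-v'\}$ and
$$
Z_g=\max_{0\le i\le R}\ \sum_{t=k-i+1}^k\bigl(\lambda-Q^\circ_g(t)+\eta\bigr).
$$
Let $\mathcal A$ be the intersection of the events $\mathcal A_g(t)$ over all workers and $k-R<t\le k$. Multiply the conditional bounds, keeping the indicator of $\mathcal A_g(t)$ in each factor. Markov's inequality and a union bound give
$$
\mathbb P\bigl(\max_gZ_g\ge y,\ \mathcal A\bigr)\le G\sum_{i\ge0}e^{-\theta y-\lambda\beta i/2}\le CGe^{-\theta y}.
$$
Since $\mathcal A$ holds w.o.p., integration yields
$$
\mathbb E\max_g(Z_g-v'H)_+\le\Bigl(\frac{\log G}\theta-v'H\Bigr)_++O(1). \tag{EC.11}
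$$

**Step 3: the last long admission.** W.o.p., every worker receives a long request during $k-R<t\le k$. Otherwise, for some worker, the sum of $u_g$ over this window equals $-\sum_t\hat f(t)c_g(t)$. The latter is w.o.p. at most $-f\lambda R/2$, whereas the former has every norm $O(\sqrt R)$ by (EC.6).

Let $k-i$ be the last such iteration for worker $g$, and put $j=\min\{i,H\}$. Consider the requests admitted to $g$ in iterations $k-i,\dots,k-i+j$. Their prompts contribute at most $\Delta c_g(k-i)$, because those admitted after $k-i$ are short. Their ages contribute at most $pH\log^2G\le1$ at iteration $k-i+j$, w.o.p. By (2),
$$
\ell_g(k-i+j)\le V_{g,j}(k-i)+\Delta c_g(k-i)+1\le J^*(k-i)-vj+1 .
$$
If $i>H$, then (EC.1) also gives
$$
\ell_g(k)-\ell_g(k-i+H)\le Z_g-\eta(i-H).
$$
Since $\eta\le v-v'$, in both cases we obtain
$$
\iota(k)\le1+\max_{0\le i\le R}\bigl[J^*(k-i)-\bar\ell(k)-\eta i\bigr]+\max_g(Z_g-v'H)_+ .
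$$
The positive part of the first maximum has expectation $O(1)$, by (EC.4) and (EC.10). Apply (EC.11) to the second. ∎

### EC.2.3 Upper bounds in the theorems

For Theorem 1 under FCFS, take $a=1$ and use the window $\min\{H,\lceil2H_*\rceil\}$. In Proposition EC.1, $\theta$ can be arbitrarily close to $\theta_*$, and $v'<v$ can be arbitrarily close to $\lambda d$. This proves the upper bound in (b). If $H\ge(1+\varepsilon)H_*$, a fixed choice of these parameters makes the positive part zero, which gives the $O(1)$ bound in (c).

For Theorem 2(a), use the shortest integer window satisfying its condition, and take $v'<v$ close to $\lambda[a(1+d)-1]$. The upper bounds in Theorem 2(b) and (c) follow by ignoring predictions and using Theorem 1 with $H=0$.

With selection, (A3) ensures that the requested sizes are eventually always available. The policy then runs the FCFS peak rule for the law $\mathbb P(x=0)=\delta$, $\mathbb P(x=\Delta)=1-\delta$. As $\delta\downarrow0$, the constants (1) for this law converge to those of the selection class. The same arguments, with $\delta$ fixed and sufficiently small, prove all the selection upper bounds. ∎

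## EC.3 Lower bounds for arbitrary policies

Every lower bound to be proved is $O(\log G)$. We may therefore restrict attention to sequences of policies with $\mathbb E\iota=O(\log G)$. Note that $\|D_g\|_1\le2\mathbb E\iota$. Let $\mathcal F_k$ be the information available to the router at decision $k$.

### EC.3.1 Two general lemmas

**Lemma EC.5 (A rare climb).** *Fix $\theta>0$ and let $\tau=O(\log G)$. Consider between $B-\log^2G$ and $B$ requests with workloads $w_i\ge0$. Suppose that each survives the next $\tau$ iterations independently with probability $q^\tau$. Define*
$$
\hat\mu(\theta)=\frac1B\sum_i(1-e^{-\theta w_i}),\qquad\hat\gamma=1-\hat\mu'(\theta),\qquad\hat\kappa=\hat\mu(\theta)-\theta\hat\mu'(\theta).
$$
*With probability at least $\exp(-\lambda\tau\hat\kappa-C\sqrt{\log G})$, their total workload increases by at least $\lambda\tau\hat\gamma-C\sqrt{\log G}$. The constant is uniform in the workloads.*

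*Proof.* The increase is $\lambda\tau-U-o(1)$, where $U$ is the sum of $w_i+p\tau$ over the departing requests. Put $\pi=1-q^\tau$, so that $B\pi=\lambda\tau+o(1)$.

Tilt the law by $e^{-\theta U}/\mathbb Ee^{-\theta U}$. Departures remain independent, and request $i$ now departs with probability $(1+O(\pi))\pi e^{-\theta(w_i+p\tau)}$. The functions $e^{-\theta w}$, $we^{-\theta w}$, and $w^2e^{-\theta w}$ are bounded and Lipschitz on $[0,\infty)$. Hence, uniformly in the workloads,
$$
\log\mathbb Ee^{-\theta U}=-\lambda\tau\hat\mu(\theta)+o(1),\qquad
\widetilde{\mathbb E}U=\lambda\tau\hat\mu'(\theta)+o(1),\qquad
\widetilde{\operatorname{Var}}\,U=O(\log G).
$$
By Chebyshev's inequality, $|U-\widetilde{\mathbb E}U|\le C\sqrt{\log G}$ has tilted probability at least $1/2$. Its original probability is at least
$$
\tfrac12\,\mathbb E[e^{-\theta U}]\exp\bigl(\theta\widetilde{\mathbb E}U-\theta C\sqrt{\log G}\bigr).
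$$
This proves the claim. ∎

For a given $j$, write $V_g=V_{g,j}(k)$ and $\bar V=G^{-1}\sum_gV_g$. Call worker $g$ *leading* if $V_g\ge\bar V-1$. The set of leading workers is $\mathcal F_k$-measurable.

**Lemma EC.6 (From a climb to average imbalance).** *Consider recall $a$ and any window $H\le\infty$. Let $j\le H$, and let the nonnegative deterministic quantities $j,t,y$ be $O(\log G)$.*

*(a) With probability $1-o(1)$, at least $G/\log^3G$ workers are leading.*

*(b) If $M(k+t)\ge\bar V+y-o(\log G)$ with probability $1-o(1)$, then*
$$
\mathbb E\iota\ge y+\lambda j[1-a(1+d)]-o(\log G).
$$
*Both statements also hold with false warnings, taking $a=0$ and deleting no survivor from $V_g$.*

*Proof.* A request's flag and decode length are independent of the decision that admitted it. By memorylessness, the flag and remaining length of a slot's occupant at $k-1$ are independent of its workload. Given that workload, the occupant is counted in $V_g$ with probability at least $1-p-apj$. Using $\mathbb E\bar\ell\le B(1+d)$, we get
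$$
\mathbb E\bar V\ge(1-p-apj)\bigl(\mathbb E\bar\ell+\lambda(j+1)\bigr)\ge\mathbb E\bar\ell+\lambda j[1-a(1+d)]-O(1). \tag{EC.12}
$$
Also, $V_g\le\ell_g(k-1)+\lambda(j+1)$. Thus $\mathbb E[\max_gV_g-\bar V]=O(\log G)$, and this difference is at most $\log^2G$ with probability $1-o(1)$. Since $\sum_g(V_g-\bar V+1)=G$, at least $G/(1+\log^2G)$ workers are then leading. This proves (a).

For (b), we always have
$$
M(k+t)-\bar V\ge\bar\ell(k+t)-\bar\ell(k-1)-\lambda(j+1).
$$
The right side has $L^2$ norm $O(\log G)$. By Cauchy–Schwarz, the exceptional event costs only $o(\log G)$, so $\mathbb EM(k+t)\ge\mathbb E\bar V+y-o(\log G)$. Now use $\mathbb EM(k+t)=\mathbb EM(k)$ and (EC.12). ∎

### EC.3.2 Lower bounds in Theorem 1(a) and (b)

We may assume $H=O(\log G)$, since otherwise the claimed lower bounds are zero. Take $a=1$ and $j=H$. Call the requests counted in $V_g$ *tracked*. W.o.p., each worker has at least $B-\log^2G$ of them. Conditional on $\mathcal F_k$, they survive from $k+H$ to $k+H+\tau$ independently, each with probability $q^\tau$. Other requests can only add to the loads.

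Let $\theta=\theta_{*,\rm sel}$ and $\gamma=1-\mu_{\rm sel}'(\theta)>0$. Raising a tracked workload from $x_i+p\cdot\text{age}$ to $\Delta+p\cdot\text{age}$ can only reduce the increase in the total. We may therefore apply Lemma EC.5 to these larger workloads at iteration $k+H$. The $B$ slot ages are i.i.d. geometric, and at most $\log^2G$ are omitted. By Hoeffding's inequality, w.o.p. every worker has
$$
\hat\gamma=\gamma+o(1),\qquad\hat\kappa=\theta\gamma+o(1).
$$
Fix $\varepsilon\in(0,1)$ and set $\tau=\lfloor(1-\varepsilon)\log G/(\lambda\theta\gamma)\rfloor$. Conditional on $\mathcal F_k$, the tracked load of each worker rises by at least $(1-\varepsilon-o(1))\log G/\theta$ with probability at least $G^{-1+\varepsilon-o(1)}$. These events are conditionally independent. By Lemma EC.6(a), one of them occurs at a leading worker with probability $1-o(1)$. Lemma EC.6(b) gives
$$
\mathbb E\iota\ge(1-\varepsilon)\frac{\log G}{\theta}-\lambda dH-o(\log G),
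$$
where $d$ belongs to the policy's own class. Letting $\varepsilon\downarrow0$ proves the lower bound in (a) and the displayed lower bound in (b).

Now consider an FCFS policy with two prompt sizes. It is two-class, so (EC.6) applies with $m=1$. Let $\theta=\theta_{*,\rm fcfs}$ and $\gamma=1-\mu'(\theta)$, and fix a small $\delta>0$. By Markov's inequality, with probability $1-o(1)$, all but $G/\log^4G$ workers satisfy $|\mu_g-\mu|\le1/\log G$ at the three points $\theta-\delta,\theta,\theta+\delta$ at iteration $k+H$.

Omitting the untracked requests changes $\mu_g$ by $o(1)$. Concavity bounds $\hat\mu'(\theta)$ between the two adjacent difference quotients. For these workers, the actual tracked workloads therefore give
$$
\hat\gamma=\gamma+O(\delta)+o(1),\qquad\hat\kappa=\theta\gamma+O(\delta)+o(1).
$$
At least $G/(2\log^3G)$ of them are leading. Repeat the preceding argument, then let $\delta\downarrow0$ and $\varepsilon\downarrow0$. This proves the equality in (b). ∎

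### EC.3.3 Lower bounds in Theorem 1(c)

**Below the threshold.** For selection, the claim follows from (a). For FCFS, suppose that $H\le(1-\varepsilon)H_*$ and that $\mathbb E\iota=o(\log G)$ along a subsequence. Choose $\theta>\theta_*$ and $\delta>0$ such that
$$
\frac{1-2\delta}\theta-\delta>\frac{1-\varepsilon}{\theta_*}. \tag{EC.13}
$$
Use the tracked requests of Section EC.3.2. W.o.p.,
$$
V_g\ge\ell_g(k-1)+\lambda(H+1)-\sum_{t=k}^{k+H}Q_g(t)-1 .
$$
Lemma EC.1, (EC.2), and $\|D_g\|_1=o(\log G)$ show that the right side differs from $\bar\ell(k-1)-\lambda dH$ by $o(\log G)$ in $L^1$. Hence, with probability $1-o(1)$, all but $o(G)$ workers satisfy
$$
V_g\ge\bar\ell(k-1)-\lambda dH-\delta\log G. \tag{EC.14}
$$

Put $\beta=(\theta-\mu(\theta))/2>0$. Let $\hat\mu_g,\hat\gamma_g,\hat\kappa_g$ be the quantities of Lemma EC.5 for the tracked workloads on worker $g$ at iteration $k+H$. By (EC.3), the average of $\hat\mu_g(\theta)$ over workers tends to $\theta-2\beta$ in probability. These numbers are nonnegative. Thus, with probability $1-o(1)$, at least $cG$ workers satisfy both (EC.14) and $\hat\mu_g(\theta)\le\theta-\beta$. This set of workers is $\mathcal F_k$-measurable.

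For such a worker, $\theta\hat\gamma_g-\hat\kappa_g\ge\beta$, and $\hat\kappa_g\ge0$ by concavity. Therefore
$$
\beta/\theta\le\hat\gamma_g\le1,\qquad\hat\kappa_g\le\theta\hat\gamma_g .
$$
Let $\mathcal T$ consist of the first $\lceil2\theta/(\delta\beta)\rceil$ positive multiples of $\lfloor\delta\log G/(\lambda\theta)\rfloor$. For each such worker, some $\tau_g\in\mathcal T$ satisfies
$$
(1-2\delta)\log G\le\lambda\theta\hat\gamma_g\tau_g\le(1-\delta)\log G .
$$
By Lemma EC.5, its tracked load rises by at least $(1-2\delta-o(1))\log G/\theta$ over $\tau_g$ iterations, with conditional probability at least $G^{-1+\delta-o(1)}$. Conditional independence shows that this happens for some such worker with probability $1-o(1)$.

By (EC.2), the mean load changes by $o(\log G)$ in probability over each of these finitely many intervals. Since $\lambda dH\le(1-\varepsilon)\log G/\theta_*$, (EC.13) and (EC.14) imply
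$$
\max_{\tau\in\mathcal T}\iota(k+H+\tau)\ge c\log G
$$
with probability $1-o(1)$. The expectation of the left side is at most $|\mathcal T|\,\mathbb E\iota=o(\log G)$, a contradiction.

**A constant lower bound for every window.** W.o.p., at least $Ge^{-\lambda}/2$ workers have no completion between $k-1$ and $k$. Each of them satisfies $\ell_g(k-1)=\ell_g(k)-\lambda\le M(k)-\lambda$. On this event,
$$
\iota(k-1)\ge\tfrac12e^{-\lambda}\bigl(\lambda-M(k)+M(k-1)\bigr)_+ .
$$
Since $\mathbb EM(k)=\mathbb EM(k-1)$, we obtain $\mathbb E\iota\ge\lambda e^{-\lambda}/2-o(1)$. This holds for every window and recall, and it completes Theorem 1(c) and Theorem 2(a). ∎

### EC.3.4 Lower bounds in Theorem 2(b) and (c)

For (b), it suffices to take $H=\infty$. The router then knows which survivors are flagged and when they finish. The other survivors have independent geometric remaining lengths, conditional on $\mathcal F_k$.

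Set $j=\lfloor\log G/(2\lambda)\rfloor$. Conditional on $\mathcal F_k$, all requests counted in $V_g$ remain through $k+j$ with probability at least $q^{Bj}=G^{-1/2-o(1)}$, independently across workers. By Lemma EC.6(a), this occurs at a leading worker with probability $1-o(1)$. Then $M(k+j)\ge\bar V-1$, and Lemma EC.6(b) gives
$$
\mathbb E\iota\ge\tfrac12[1-a(1+d)]\log G-o(\log G).
$$

For (c), set
$$
j=\Bigl\lfloor\frac{(1-\alpha)\log G}{4\lambda\log(1/\alpha)}\Bigr\rfloor .
$$
Warning sequences are hidden before admission, so they may be generated independently slot by slot. The number of warnings on a worker's survivors during the next $j$ steps is dominated by a binomial variable with mean $\lambda j/(1-\alpha)$. By Chernoff's bound, it exceeds twice this mean with probability at most $G^{-c}$. Markov's inequality and Lemma EC.6(a) show that, with probability $1-o(1)$, at least $G/(2\log^3G)$ leading workers have at most $2\lambda j/(1-\alpha)$ warnings.

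Conditional on $\mathcal F_k$, all warnings at such a worker are false with probability at least $\alpha^{2\lambda j/(1-\alpha)}\ge G^{-1/2}$, independently across workers. Thus $M(k+j)\ge\bar V-1$ with probability $1-o(1)$. Lemma EC.6(b), with $a=0$, gives $\mathbb E\iota\ge\lambda j-o(\log G)=\Omega(\log G)$. ∎
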